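# Metric Facility Location at the Approximation Threshold from Polylogarithmically Many Shortest Path Computations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized $(\alpha_*+\epsilon)$-approximation algorithm for uncapacitated facility location in the shortest path metric of an undirected graph with $n$ vertices and $m$ edges. Here $\alpha_*\approx 1.463$ is the best factor possible unless $\mathbf{P}=\mathbf{NP}$. Opening costs and edge lengths are arbitrary nonnegative numbers. For polynomially bounded integer demands, the algorithm performs $m(\log n/\epsilon)^{O(1)}$ arithmetic operations. Previous algorithms with this factor need at least quadratic time, and the best previous factor in nearly linear time was 1.62. The algorithm sees the metric only through polylogarithmically many approximate computations of the distance from every point to a given set. It therefore also yields parallel, distributed and streaming algorithms for graphs with polynomially bounded integer data, and a subquadratic algorithm in high dimension. The main new idea is a rounding rule that depends only on the distance to a random set and is calibrated by simulation.

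## 1 Introduction

In the uncapacitated facility location problem we choose facilities to open so as to minimize their cost plus the cost of connecting every city to an open facility. Jain and Vazirani [13] gave a factor 3 algorithm for the metric case. It runs in time $O(m\log m)$, where $m=n_cn_f$ is the number of edges of the complete bipartite graph on $n_c$ cities and $n_f$ facilities. In many applications the metric is given by a much sparser network, and they asked whether this can be exploited.

The approximation factor is now settled. Guha and Khuller [9] showed hardness below the root $\alpha_*\approx1.463$ of $\alpha=1+2e^{-\alpha}$; see [23] for a proof assuming only $\mathbf{P}\ne\mathbf{NP}$. After a long series of improvements, including [14, 17, 15], the factor $\alpha_*+\epsilon$ followed from the $k$-median algorithm of OpenAI [19], as observed in [4]. That algorithm builds on the iterative rounding of Byrka et al. [3]. Hajiaghayi, Mahdian and Mirrokni [10] then removed the $\epsilon$. They also obtained factor $\alpha_*+\epsilon$ in expected time $O(n_f^2+n_fn_c/\epsilon^2)$, given the distances.

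These algorithms work with the full table of distances, so they take at least quadratic time even on a graph with $O(n)$ edges. For sparse graphs, Thorup answered the question of Jain and Vazirani with nearly linear time algorithms of factor $3+o(1)$ [22] and 1.62 [21]. To our knowledge, 1.62 has remained the best factor in this running time.

We close the gap between 1.62 and $\alpha_*$. Call a *probe* the following operation: given a set $T$, estimate the distance from every point to $T$ within a factor $1+\epsilon$. We show that polylogarithmically many probes suffice to find, with high probability, a solution within a factor $\alpha_*+O(\epsilon)$ of the LP-relaxation, for polynomially bounded integer demands (Theorem 15). In a graph, a probe is one run of Dijkstra's algorithm.

Since probes need only be approximate, the same factor carries over to other models (Corollary 16). For graphs with polynomially bounded integer data we obtain polylogarithmic depth with nearly linear work, a nearly optimal number of distributed rounds, and polylogarithmically many streaming passes. For points in $\ell_1$ or $\ell_2$ we obtain subquadratic time. Reductions of this kind were known with larger constant factors: to nearest neighbor search by Goel, Indyk and Varadarajan [8], and to approximate shortest paths by Bandyapadhyay et al. [1].

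The main obstacle is the rounding. In [19, 10], opening a facility $h$ reduces the fractional value of a facility $i$ by an amount depending on $d(h,i)$. These amounts are normalized by a sum over all $h$. Approximate distances do not determine such a sum, because almost all of its terms may lie near the boundary of a ball, and different probes need not agree about them.

We instead open a random batch of facilities, and let $i$ react only to its reported distance from the batch. The normalization becomes an expectation over batches, which $i$ learns from trial batches that are never opened. The trials have the same distribution as the real batch, errors of the probe included, so no agreement between probes is needed.

Several ingredients are borrowed. Opening facilities in batches goes back to [3]. The tapered reduction, the potential function and the comparison inequality that controls it are from [19]. We use that inequality in the form proved in [10], and our Lemma 13 adapts the calculation of [10, Lemma 3.3]. To solve the relaxation we combine Cohen's method for estimating neighborhood sizes [6] with the parallel covering algorithms of Luby and Nisan [16] and Young [24], arranged to tolerate inconsistent probes.

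Our algorithm is randomized, and its logarithmic factors are large. The improvement concerns facility location; we claim nothing new for the $k$-median problem.

## 2 The metric uncapacitated facility location problem

Let $X$ be a set of $n$ points with a metric $d$; distinct points may be at distance zero. Let $F,C\subseteq X$ be nonempty sets of *facilities* and *cities*. Facility $i$ has opening cost $f_i\ge0$, and city $j$ has a positive integer demand $w_j$. The cost of a nonempty set $S\subseteq F$ is
$$\mathrm{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in C}w_j\,d(j,S).$$
Let OPT be the minimum cost, and let LP be the optimum of the relaxation
$$\begin{aligned}\text{minimize}\quad&\sum_{i\in F}f_iy_i+\sum_{i\in F,\,j\in C}w_jd(i,j)x_{ij}\\ \text{subject to}\quad&\forall j\in C:\ \sum_{i\in F}x_{ij}=1\\ &\forall i\in F,\ j\in C:\ 0\le x_{ij}\le y_i.\end{aligned}\tag{1}$$
By [13], $\mathrm{OPT}\le3\,\mathrm{LP}$.

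Write $B(v,r)$ for the closed ball of radius $r$ about $v$, and $y(U)=\sum_{i\in U\cap F}y_i$. Given $y$ with $y(F)\ge1$, the cheapest fractional assignment of $j$ costs, per unit of demand,
$$C_j(y)=\int_0^\infty\bigl(1-y(B(j,r))\bigr)_+\,dr.\tag{2}$$

Throughout, $0<\epsilon\le1/10$, and
$$W=\sum_jw_j,\qquad Z=n+W,\qquad \Lambda=\ln(Z/\epsilon).$$
Constants in $O(\cdot)$ are absolute. We count arithmetic operations, exponentials and tosses of biased coins at unit cost.

### 2.1 Probes

A *probe* of $T\subseteq X$ returns numbers $\tilde d(v,T)$, for all $v\in X$, such that
$$d(v,T)\le\tilde d(v,T)\le(1+\epsilon)\,d(v,T).$$
We put $\tilde d(v,\emptyset)=\infty$. The answer may depend arbitrarily on $T$ and on fresh random bits, but not on earlier probes. In particular, it need not be monotone in $T$ or come from a metric.

### 2.2 Fixing the scale

**Lemma 1** *With $O(\log n)$ probes we can find a number $M$ such that $M/2\le\mathrm{OPT}\le ZM$, together with a solution of cost at most $ZM$.*

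**Proof :** Let $a_1<\dots<a_p$ be the distinct opening costs. Put $T_s=\{i:f_i\le a_s\}$ and $\rho_s=\max_{j\in C}\tilde d(j,T_s)$. Call $s$ *far* if $\rho_s>a_s$. By convention, $0$ is far with $\rho_0=\infty$, and $p+1$ is not far with $a_{p+1}=\infty$. Binary search finds a far $s$ such that $s+1$ is not far. Let $M=\min(\rho_s,a_{s+1})$.

Every solution either opens a facility of cost at least $a_{s+1}$ or is contained in $T_s$. So it costs at least $M/2$. If $M=\rho_s$, then $T_s$ costs at most $na_s+W\rho_s\le ZM$. Otherwise $T_{s+1}$ costs at most $na_{s+1}+W\rho_{s+1}\le ZM$. □

If $M=0$ we are done. Otherwise we scale costs and distances so that $M=1$. Then
$$1/6\le\mathrm{LP}\le Z,$$
so an additive error of $O(\epsilon)$ is also a relative error of $O(\epsilon)$.

Fix an optimal solution $(x^*,y^*)$ of (1) with $y^*\le1$. Let $\alpha_j\ge0$ be the optimal dual variables of the cities, so that $\sum_j\alpha_j=\mathrm{LP}$. By complementary slackness, $x^*_{ij}>0$ implies $w_jd(i,j)\le\alpha_j\le Z$, and $y_i^*>0$ implies $f_i\le\sum_j\alpha_j\le Z$. Hence $y^*(B(j,Z))\ge1$ for every city, and we discard all facilities of cost more than $Z$.

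### 2.3 Weighing balls

The next lemma is a version of Cohen's estimator [6] for approximate distances.

**Lemma 2** *Let $a$ be a weight function on $X$ with values in $\{0\}\cup[a_0,2^\beta a_0]$, where $a_0>0$ and $\beta\ge0$ are known. Let a list of $(Z/\epsilon)^{O(1)}$ radii be given. With $O(\epsilon^{-3}(\beta+\Lambda)\Lambda)$ probes we can compute, for all $v\in X$ and all listed $r$, numbers $\tilde a(v,r)$ such that*
$$a(B(v,r))\le\tilde a(v,r)\le(1+\epsilon)\,a(B(v,(1+\epsilon)r)).$$
*The probability of failure is at most $(\epsilon/Z)^c$, for any desired constant $c$.*

**Proof :** Fix $v$ and $r$, and write $a^-=a(B(v,r))$ and $a^+=a(B(v,(1+\epsilon)r))$. Say that a set $T$ *hits* if $\tilde d(v,T)\le(1+\epsilon)r$. This happens if $T$ meets the smaller ball, and only if it meets the larger.

First probe the support of $a$. If it does not hit, then $a^-=0$ and we answer 0. Otherwise $a^+\ge a_0$.

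Let $t$ range over the numbers $a_0(1+\epsilon/3)^s$, $s\ge0$, up to the first one exceeding $2n2^\beta a_0$. For each $t$, probe $O(\epsilon^{-2}\Lambda)$ random sets, each containing every point $u$ independently with probability $1-e^{-a_u/t}$. The probability of a hit lies between $1-e^{-a^-/t}$ and $1-e^{-a^+/t}$. By Hoeffding's inequality we may assume that all observed frequencies are within less than $\epsilon/24$ of their probabilities.

Answer with the least $t$ whose frequency is at most $1-1/e-\epsilon/24$. No $t\le a^-$ qualifies. Every $t\ge(1+\epsilon/3)a^+$ qualifies, since its probability is at most $1-1/e-\epsilon/12$. So the answer is at most $(1+\epsilon/3)^2a^+\le(1+\epsilon)a^+$. The same probes serve all $v$ and $r$. □

## 3 Solving the relaxation

### 3.1 A covering program

Let $r_\ell=(1+\epsilon)^\ell\epsilon/W$, and let $L$ be least with $r_L\ge Z$. Thus $L=O(\Lambda/\epsilon)$. We replace the integral (2) by a sum over these radii.

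The covering program has a *row* $e=(j,\ell)$ for each city $j$ and each $0\le\ell\le L$. Let $E$ be the set of rows. There are two kinds of *columns* $k$, with costs $c_k$:

- Each facility $i$ is a column of cost $\max(f_i,\epsilon/n)$.
- Each row $(j,\ell)$ with $\ell<L$ has a private column of cost $w_j(r_{\ell+1}-r_\ell)$.

There are at most $n(L+1)$ columns, and all costs lie in $[\epsilon^2/Z,\,2Z^2]$.

Define three 0/1 matrices $A^0\le A^1\le A^2$. In $A^s$, facility $i$ covers row $(j,\ell)$ if $d(i,j)\le r_{\ell+s}$. In all three, a private column covers only its own row. Let
$$\mathrm{COV}=\min\{c\cdot x:\ A^0x\ge1,\ x\ge0\}.$$
Give the facilities the values $y^*$, and give the private column of $(j,\ell)$ the value $(1-y^*(B(j,r_\ell)))_+$. This is feasible. The integrand in (2) is nonincreasing, and $r_{\ell+1}-r_\ell=(1+\epsilon)(r_\ell-r_{\ell-1})$. Therefore
$$\mathrm{COV}\le(1+\epsilon)\mathrm{LP}+\epsilon\le3Z.\tag{3}$$

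We cannot multiply by any of the three matrices. However, Lemma 2 gives products with the transpose that lie between those of $A^0$ and $(1+\epsilon)A^1$. It also gives direct products that lie between those of $A^1$ and $(1+\epsilon)A^2$. We will compare with the optimum for $A^0$, measure progress with $A^1$, and obtain feasibility for $A^2$.

### 3.2 The algorithm

Let $N=\lceil\epsilon^{-2}\ln(2|E|)\rceil$ and $x_0=\epsilon/(2n(L+1)Z^2)$. Let $I$ be the least integer with $x_0(1+1/(2N))^I>2N$.

Each row has a *credit* $g_e$ and is *active* while $g_e<N$. Its weight $\omega_e$ is $\exp(-\epsilon g_e)$ if it is active, and 0 otherwise. The *offers* to column $k$ are $o_k^s=\sum_e\omega_eA^s_{ek}$.

**Algorithm 3**

Start with all $x_k=x_0$, all $g_e=0$, and threshold $t=|E|Z/\epsilon^2$. A *phase* consists of $I$ iterations of the following steps.

1. Compute numbers $\tilde o_k$ with $o^0_k\le\tilde o_k\le(1+\epsilon)o^1_k$. For facilities, apply Lemma 2 to the weights $\omega_{(j,\ell)}$ with radius $r_\ell$, once for each $\ell$, and add the results. For private columns the offer is known exactly.
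2. Put $\Delta_k=x_k/(2N)$ if $\tilde o_k\ge tc_k$, and $\Delta_k=0$ otherwise. Add $\Delta$ to $x$.
3. Add to each $g_e$ a number between $(A^1\Delta)_e$ and $(1+\epsilon)(A^2\Delta)_e$. To find these numbers, apply Lemma 2 to the facility entries of $\Delta$ with radii $r_{\ell+1}$, and add the private entries.

After a phase, stop if $t<e^{-\epsilon N}/(3Z)$. Otherwise divide $t$ by $1+\epsilon$ and begin another phase.

Let $\bar x=(1+\epsilon)x/N$. Output $y_i=\min(1,\bar x_i)$ for $i\in F$.

### 3.3 Analysis

Assume that all applications of Lemma 2 succeed. Initially $c\cdot x\le\epsilon$ and $A^1x\le1$. By Step 3, every active row satisfies
$$(A^1x)_e\le g_e+1\le2N.\tag{4}$$
Let $\Phi=\sum_e\omega_e$. Multiplying an optimal solution of the covering program by the offers gives
$$\Phi\le\mathrm{COV}\cdot\max_k\,(o^0_k/c_k).\tag{5}$$

**Lemma 4** *Throughout the phase with threshold $t$ we have $\Phi\le(1+\epsilon)t\,\mathrm{COV}$. When the algorithm stops, no row is active.*

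**Proof :** We claim that $o^0_k<tc_k$ for all $k$ at the end of the phase. Suppose not. Weights never increase, so column $k$ was raised in all $I$ iterations, and $x_k>2N$. But $k$ covers an active row, which contradicts (4).

The first assertion follows from (5), using the claim for the preceding phase or the initial choice of $t$. After the last phase, (3) and (5) give $\Phi<e^{-\epsilon N}$. This is less than the weight of any active row. □

**Lemma 5** $A^2\bar x\ge1$ *and* $c\cdot\bar x\le(1+O(\epsilon))\mathrm{COV}+O(\epsilon)$.

**Proof :** At the end, $N\le g_e\le(1+\epsilon)(A^2x)_e$ for every row. This proves the first assertion.

Consider one iteration, and let $u=A^1\Delta$. By (4), $u_e\le1$ for active rows. So the weight of such a row is multiplied by at most $\exp(-\epsilon u_e)\le1-\epsilon(1-\epsilon)u_e$. Every raised column has $o^1_k\ge tc_k/(1+\epsilon)$. By Lemma 4, the decrease in $\Phi$ is at least
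$$\epsilon(1-\epsilon)\sum_k\Delta_ko^1_k\ \ge\ \frac{\epsilon(1-\epsilon)}{1+\epsilon}\,t\,(c\cdot\Delta)\ \ge\ \epsilon(1-3\epsilon)\,\Phi\,\frac{c\cdot\Delta}{\mathrm{COV}}.$$

Let $x'$ be the vector at the start of the last iteration that begins with an active row. At that time
$$e^{-\epsilon N}\le\Phi\le|E|\exp\bigl(-\epsilon(1-3\epsilon)(c\cdot x'-\epsilon)/\mathrm{COV}\bigr).$$
Hence $c\cdot x'\le\epsilon+(1+\epsilon)N\,\mathrm{COV}/(1-3\epsilon)$. That iteration multiplies the cost by at most $1+1/(2N)$, and later iterations change nothing. □

### 3.4 Running time

There are $O(\epsilon^{-2}\Lambda)$ phases, and $I=O(\epsilon^{-2}\Lambda^2)$. An iteration applies Lemma 2 $O(\Lambda/\epsilon)$ times. Nonzero weights lie in $[e^{-\epsilon N},1]$, and by (4) nonzero increments lie in $[x_0/(2N),1]$. So we may always take $\beta=O(\Lambda/\epsilon)$. The total is $O(\epsilon^{-9}\Lambda^6)$ probes.

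**Theorem 6** *Algorithm 3 uses $O(\epsilon^{-9}\Lambda^6)$ probes. With probability at least $1-1/(2Z)$, its output satisfies $C_j(y)\le2Z$ for all $j$, and*
$$\sum_if_iy_i+\sum_jw_jC_j(y)\le(1+O(\epsilon))\,\mathrm{LP}.$$

**Proof :** Row $(j,L)$ has no private column, so $y(B(j,r_{L+2}))\ge1$. Thus $C_j(y)\le r_{L+2}\le2Z$. Let $\bar x_{j\ell}$ be the value of the private column of $(j,\ell)$. By Lemma 5 and (2),
$$C_j(y)\le r_2+\sum_{\ell<L}(r_{\ell+3}-r_{\ell+2})\,\bar x_{j\ell}.$$
The total cost is therefore at most $(1+\epsilon)^2(\epsilon+c\cdot\bar x)$. Now use Lemma 5, (3) and $\mathrm{LP}\ge1/6$. □

## 4 Rounding

### 4.1 The high level idea

We keep a fractional value $z_i$ for each facility. In each round we open a batch $H$, which contains $i$ with probability $\tau z_i$ for a small $\tau$. Then $z_i$ loses a fraction $q_i$ of its value, and this fraction grows as $H$ comes closer to $i$.

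We arrange that $\mathbb Eq_i\approx\tau$. The expected loss of $z_i$ then matches the probability of opening $i$, so opening costs are nearly preserved. A city loses part of its fractional assignment only when some nearby facility opens. The inequality below shows that this exchange costs it a factor of at most about $1+2/e$.

### 4.2 The comparison inequality

For $v,\mu\in[0,1]$ define
$$A(v)=1+2\int_0^1(1-e^{-tv})\,dt,\qquad P(v)=\tfrac12A'(v),\qquad a(v,\mu)=A(v)+2P(v)(\mu-v).$$
Direct calculation gives $A(1)=1+2/e$ and
$$0<P\le\tfrac12,\qquad -\tfrac23\le A''\le0,\qquad0\le A'''\le\tfrac12,\qquad1\le a\le2.$$
It also gives
$$(1+v)A+vA'=1+3v,\qquad 3-A-(2+v)A'=vA''.\tag{6}$$

We use the following result without proof. It is [19, Theorem 4.1], in the form stated and proved as [10, Theorem 3.4].

**Theorem 7** *Let $v\in[0,1]$ and $\mu\in(0,1]$, and put $P=P(v)$ and $a=a(v,\mu)$. Let $i,t$ be independent samples from a distribution on a finite set. Let $D_i,\mathcal R_i\ge0$ and $s_i,q_{ti}\in[0,1]$, with $\mathbb E_iD_i=1$, and put $\rho_i=\mathbb E_tq_{ti}$. Suppose that $\mathcal R_i(1-Pq_{ti})\le D_i+D_t$ whenever $q_{ti}<1$. Then*
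$$\begin{aligned}\mathcal E:={}&\mathbb E_i\bigl[(1-Ps_i)\{(1-\rho_i)\mathcal R_i-D_i-1\}\bigr]\\&+\mathbb E_i\bigl[\rho_i\{(a-1-2P\mu)D_i+(2-s_i)P\mu(D_i+1)\}\bigr]\\&-\mathbb E_{i,t}\bigl[(1-q_{ti})(D_t-aD_i)_+\bigr]\ \le\ \frac{2P(\mu-v)^2}{\mu}.\end{aligned}$$

We need it without the normalization.

**Corollary 8** *Let $v\in[0,1]$. On a finite set, let $u_i,d_i>0$, $r_i\ge0$ and $s_i,q_{ti}\in[0,1]$. Put*
$$\mu=\sum_iu_i,\qquad V=\sum_iu_id_i,\qquad m_i=\sum_tu_tq_{ti},$$
*and let $P=P(v)$ and $a=a(v,\mu)$. Suppose that $\mu\le1$, and that $r_i(1-Pq_{ti})\le d_i+d_t$ whenever $q_{ti}<1$. Then*
$$\begin{aligned}\mathcal D:={}&V-\mu aV-\sum_{i,t}u_iu_t(1-q_{ti})(d_t-ad_i)_++\sum_iu_i(\mu-m_i)\{d_i+(1-Ps_i)r_i\}\\&-\sum_iu_i(1-m_i)\{ad_i+2PV-Ps_i(V+\mu d_i)\}\ \le\ vA''(v)(\mu-v)V.\end{aligned}$$

**Proof :** If the set is empty, both sides vanish. Otherwise apply Theorem 7 to the distribution $u_i/\mu$, with $D_i=\mu d_i/V$ and $\mathcal R_i=\mu r_i/V$. Then $m_i=\mu\rho_i$. Substituting, and using $\mathbb E_i(D_i+1)=2$, gives
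$$\mathcal D=\{1+3\mu-(1+\mu)a-2P\mu\}V+\mu V\mathcal E.$$
By (6), the expression in braces equals $vA''(v)(\mu-v)-2P(\mu-v)^2$. Its last term cancels the bound on $\mu\mathcal E$. □

### 4.3 The algorithm

Let $y$ be as in Theorem 6. Put
$$\lambda=\ln\frac{10n}{\epsilon^2},\qquad\tau=\frac{\epsilon^2}\lambda,\qquad K=\Bigl\lceil\frac{2\lambda}\tau\Bigr\rceil,\qquad\xi=\frac\epsilon W,\qquad\Omega=\frac{15Z}\epsilon.$$
Then $\tau^2K\le3\epsilon^2$ and $(1-\tau/2)^K\le\epsilon^2/(10n)$.

A *batch* is a random set $H$ containing each facility $i$ independently with probability $\tau z_i$. After probing $H$, facility $i$ records
$$\delta_i(H)=\min\{\tilde d(i,H),\Omega\}+\xi.$$
For the current value of $P=P(v)$, define the *taper*
$$\psi(\delta,r)=\min\Bigl\{1,\ \frac{(1-\delta/r)_+}{P}\Bigr\}.$$

**Algorithm 9**

Start with $z_i=\min\{1,y_i/(1-\epsilon)\}$, $v=1$ and $S_1=\emptyset$. Perform $K$ rounds of the following steps.

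1. Draw and probe $J=\lceil\tau^{-4}\ln(20nK/\epsilon)\rceil$ independent trial batches. Each facility $i$ chooses a radius $r_i>0$ for which the average of $\psi(\delta_i,r_i)$ over the trials is $\tau-2\tau^2$.
2. Draw and probe a fresh batch $H$, and add it to $S_1$.
3. For each $i$, put $q_i=\psi(\delta_i(H),r_i)$ and replace $z_i$ by $(1-q_i)z_i$.
4. Replace $v$ by $(1-\tau)v$.

Output $S_1$.

The radius in Step 1 exists. The average is continuous in $r$, it is 0 for $r\le\xi$, and it is 1 for $r\ge2(\Omega+\xi)$. It is piecewise linear in $1/r$, so the radius can be found by sorting the breakpoints.

### 4.4 Analysis

**Lemma 10** *With probability at least $1-\epsilon/10$, in every round and for every $i$,*
$$\tau-3\tau^2\le\mathbb Eq_i\le\tau-\tau^2,\tag{7}$$
*where the expectation is over the fresh batch and its probe.*

**Proof :** Condition on the state at the start of the round. The trial values of $\delta_i$ are independent samples from the distribution of $\delta_i(H)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], their empirical distribution function is uniformly within $\tau^2$ of the true one, except with probability $2e^{-2J\tau^4}$.

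For every $r$, the function $\psi(\cdot,r)$ is nonincreasing with values in $[0,1]$, so it is an average of indicators of half-lines. Its empirical and true means therefore differ by at most $\tau^2$, simultaneously for all $r$. Take a union bound over facilities and rounds. □

From now on we analyze the *corrected process*. In it, a radius violating (7) is replaced by one with $\mathbb Eq_i=\tau-2\tau^2$. Thus (7) always holds, and in particular $\mathbb Eq_i\ge\tau/2$. The corrected process agrees with Algorithm 9 except with probability $\epsilon/10$.

**Lemma 11** $\Pr[i\in S_1]\le(1+O(\epsilon))\,y_i$.

**Proof :** Each round multiplies $\mathbb Ez_i$ by at most $1-\tau+3\tau^2$, and opens $i$ with probability $\tau\,\mathbb Ez_i$. Summing the geometric series gives the bound $y_i/((1-\epsilon)(1-3\tau))$. □

Now fix a city $j$, and write $C_j=C_j(y)$. Put
$$d_i=(1+\epsilon)d(i,j)+\xi,\qquad R=(1+\epsilon)C_j/\epsilon+\xi.$$
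Note that $5R\le\Omega$. The inflated distances $d_i$ absorb the error of the probes:
$$t\in H\ \Longrightarrow\ \delta_i(H)\le d_i+d_t.\tag{8}$$

Take the cheapest fractional assignment of $j$ and delete the part at distance more than $C_j/\epsilon$. By Markov's inequality, at most $\epsilon$ is deleted. Rescale the rest to total 1. This gives numbers $u_i$, no larger than the initial $z_i$, whose support $F_j$ satisfies $d_i\le R$ for all $i\in F_j$. Moreover,
$$\sum_iu_id_i\le\frac{1+\epsilon}{1-\epsilon}\,C_j+\xi.\tag{9}$$

At any time, let $b=\min\{5R,\,d(j,S_1)\}$. We first show that the truncation at $5R$ is harmless.

**Lemma 12** *With probability at least $1-\epsilon^2/(10n)$, the final value of $b$ equals $d(j,S_1)$.*

**Proof :** Consider a round before which no $z_i$ with $i\in F_j$ has decreased. Then $z(F_j)\ge1$, so $H$ meets $F_j$ with probability at least $1-e^{-\tau}>\tau-\tau^2$. When it does, (8) gives $\delta_i(H)\le2R$ for all $i\in F_j$. If some such $i$ had $r_i\ge4R$, we would have $q_i=1$ on this event, contradicting (7). So $r_i<4R$ for all $i\in F_j$.

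If $q_i>0$ for some $i\in F_j$ in this round, then $\delta_i(H)<4R<\Omega$, and hence $d(j,H)\le5R$. In each round, a fixed $i\in F_j$ has $q_i>0$ with probability at least $\mathbb Eq_i\ge\tau/2$. The probability that this never occurs is at most $(1-\tau/2)^K$. □

The analysis updates the numbers $u_i$, keeping $u_i\le z_i$. Let $\mu=\sum_iu_i$ and $V=\sum_iu_id_i$. The *potential* of the city is
$$\phi=a(v,\mu)V+(1-\mu)b.$$
Since $V\le\mu R$, we always have $0\le\phi\le5R$.

The update in a round is as follows, with $a=a(v,\mu)$ evaluated at the start of the round. *Mark* each $t\in H$ independently with probability $u_t/z_t$, and let $\mathcal M$ be the marked set. Thus each $t$ belongs to $\mathcal M$ independently with probability $\tau u_t$. Replace every $u_i$ by $(1-q_i)u_i$. If $\mathcal M=\{t\}$ is a single facility, also set $u_i=0$ for all $i$ with $ad_i\ge d_t$.

**Lemma 13** *Conditioned on the past and on the radii, a round increases $\phi$ by at most $24\tau^2R$ in expectation.*

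**Proof :** Primes denote values after the round, and $i,t$ range over the current support of $u$. We first keep $v$ fixed, and write $\hat\phi=a(v,\mu')V'+(1-\mu')b'$.

*The data for Corollary 8.* Define
$$q_{ti}=\mathbb E[q_i\mid\mathcal M=\{t\}],\qquad m_i=\sum_tu_tq_{ti}.$$
By (8), $q_{ti}\ge\psi(d_i+d_t,r_i)$. So $q_{ti}<1$ implies $r_i(1-Pq_{ti})\le d_i+d_t$, as the corollary requires.

Define $k_i\ge0$ and $s_i\in[0,1]$ by
$$\tau k_i=\mathbb E[q_i\mathbf 1_{\mathcal M=\emptyset}],\qquad\tau k_is_i=\mathbb E[q_i^2\mathbf 1_{\mathcal M=\emptyset}],$$
with $s_i=0$ if $k_i=0$. Since $\mu\le1$,
$$(1-\tau)\tau u_t\le\Pr[\mathcal M=\{t\}]\le\tau u_t,\qquad\Pr[|\mathcal M|\ge2]\le\tau^2/2.\tag{10}$$
Splitting $\mathbb Eq_i$ according to $\mathcal M$, and using (7) and (10), we get
$$1-m_i-4\tau\le k_i\le1-m_i.\tag{11}$$

*No facility is marked.* Let $Q=\sum_iu_iq_i$ and $U=\sum_iu_id_iq_i$. Then $\mu'=\mu-Q$, $V'=V-U$ and $b'\le b$, so
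$$\hat\phi-\phi\le Qb'-aU-2PQV+2PQU.$$
From $2q_iq_t\le q_i^2+q_t^2$ we get $2QU\le\sum_iu_iq_i^2(V+\mu d_i)$. Therefore
$$\hat\phi-\phi\le\sum_iu_i\bigl[q_ib'-q_i(ad_i+2PV)+Pq_i^2(V+\mu d_i)\bigr].\tag{12}$$

We have $b'\le d_i+\delta_i(H)$. If $\tilde d(i,H)\le\Omega$ this is the triangle inequality, and otherwise it follows from $b'\le5R\le\Omega$. Also, $q_i>0$ implies $\delta_i(H)\le r_i(1-Pq_i)$. Hence
$$\begin{aligned}\mathbb E[q_ib'\mathbf 1_{\mathcal M=\emptyset}]&\le\tau k_i\min\{b,\ d_i+(1-Ps_i)r_i\}\\&\le\tau\bigl[(1-\mu)b+(\mu-m_i)\{d_i+(1-Ps_i)r_i\}\bigr].\end{aligned}$$
The second line uses $k_i\le(1-\mu)+(\mu-m_i)$, where both terms are nonnegative.

On this event, the other terms in the bracket of (12) contribute
$$-\tau k_i\{ad_i+2PV-Ps_i(V+\mu d_i)\}.$$
The expression in braces lies in $[0,3R]$. By (11), replacing $k_i$ by $1-m_i$ causes an error of at most $12\tau^2R$. Thus
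$$\begin{aligned}\mathbb E[(\hat\phi-\phi)\mathbf 1_{\mathcal M=\emptyset}]\le{}&\tau\mu(1-\mu)b+\tau\sum_iu_i(\mu-m_i)\{d_i+(1-Ps_i)r_i\}\\&-\tau\sum_iu_i(1-m_i)\{ad_i+2PV-Ps_i(V+\mu d_i)\}+12\tau^2R.\end{aligned}\tag{13}$$

*One facility is marked.* If $\mathcal M=\{t\}$, then $b'\le d_t$ and $a(v,\mu')\le a$. By the update rule,
$$\hat\phi\le d_t-\sum_iu_i(1-q_i)(d_t-ad_i)_+.$$
So the conditional expectation of $\hat\phi-\phi$ is at most
$$G_t=d_t-\sum_iu_i(1-q_{ti})(d_t-ad_i)_+-\phi.$$
Since $G_t\ge-5R$, (10) gives $\Pr[\mathcal M=\{t\}]\,G_t\le\tau u_tG_t+5\tau^2u_tR$. Summing over $t$,
$$\begin{aligned}\mathbb E[(\hat\phi-\phi)\mathbf 1_{|\mathcal M|=1}]\le{}&\tau\Bigl[V-\mu aV-\mu(1-\mu)b\\&\quad-\sum_{i,t}u_iu_t(1-q_{ti})(d_t-ad_i)_+\Bigr]+5\tau^2R.\end{aligned}\tag{14}$$

*Adding the cases.* The event $|\mathcal M|\ge2$ contributes at most $5\tau^2R/2$. The terms containing $b$ in (13) and (14) cancel. By Corollary 8,
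$$\mathbb E\hat\phi-\phi\le\tau\mathcal D+20\tau^2R\le\tau vA''(v)(\mu-v)V+20\tau^2R.\tag{15}$$

*The change of $v$.* We have $\partial_va(v,\mu)=A''(v)(\mu-v)$ and $|\partial_v^2a|\le7/6$. By Taylor's theorem,
$$\phi'-\hat\phi\le-\tau vA''(v)(\mu'-v)V'+\tau^2R.$$
Since $0\le V-V'\le(\mu-\mu')R$, the quantities $(\mu'-v)V'$ and $(\mu-v)V$ differ by at most $2(\mu-\mu')R$. Furthermore,
$$\mathbb E[\mu-\mu']\le\sum_iu_i\,\mathbb Eq_i+\Pr[\mathcal M\ne\emptyset]\le2\tau.$$
Using $|A''|\le2/3$, we obtain
$$\mathbb E[\phi'-\hat\phi]\le-\tau vA''(v)(\mu-v)V+4\tau^2R.$$
Adding this to (15) proves the lemma. □

### 4.5 The rounding guarantee

**Theorem 14** *Algorithm 9 uses $O(\epsilon^{-10}\Lambda^7)$ probes. In the corrected process there are random variables $b_j\ge0$ such that, for all $i$ and $j$,*
$$\Pr[i\in S_1]\le(1+O(\epsilon))\,y_i,\qquad\mathbb Eb_j\le\Bigl(1+\frac2e+O(\epsilon)\Bigr)C_j(y)+O(\epsilon/W).$$
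*Except with probability $\epsilon/5$, the corrected process agrees with the algorithm and $d(j,S_1)=b_j$ for all $j$.*

**Proof :** The number of probes is $K(J+1)=O(\tau^{-5}\Lambda^2)$.

Let $b_j$ be the final value of $b$ for city $j$. Initially $v=\mu=1$, so $\phi=(1+2/e)V$, and $V$ is bounded by (9). By Lemma 13, the $K$ rounds add at most $72\epsilon^2R$ to $\mathbb E\phi$.

At the end, $b\le\phi+5R\mu$ and $\mathbb E\mu\le(1-\tau/2)^K\le\epsilon^2$. Since $\epsilon^2R=O(\epsilon C_j+\epsilon/W)$, the bound on $\mathbb Eb_j$ follows. The other assertions come from Lemmas 10, 11 and 12. □

## 5 The complete algorithm

It remains to balance the factors 1 and $1+2/e$. We do this by opening further random facilities, as in [10]. This is the randomized counterpart of cost scaling with greedy augmentation [5, 17].

**Theorem 15** *Let an instance of metric facility location have $n$ points, nonnegative opening costs, and positive integer demands of total $W$. Let $0<\epsilon\le1/10$ and $\Lambda=\ln((n+W)/\epsilon)$. There is a randomized algorithm that accesses the metric only through $O(\epsilon^{-11}\Lambda^8)$ probes and performs $n(\Lambda/\epsilon)^{O(1)}$ other operations. With probability at least $1-1/(n+W)$, it returns a set $S$ with*
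$$\mathrm{cost}(S)\le(\alpha_*+O(\epsilon))\,\mathrm{LP}.$$

**Proof :** Fix the scale by Lemma 1, and compute $y$ by Algorithm 3. Assume that the conclusion of Theorem 6 holds.

An *attempt* runs Algorithm 9 to obtain $S_1$. It also forms a set $S_2$ containing each $i$ independently with probability $1-e^{-sy_i}$, where $s=\alpha_*-1$. Its result is $S_1\cup S_2$.

By convexity of the exponential,
$$\Pr[d(j,S_2)>r]=e^{-s\,y(B(j,r))}\le e^{-s}+(1-e^{-s})\bigl(1-y(B(j,r))\bigr)_+.$$
Integrate over $0\le r\le b_j$, and use (2) and Theorem 14:
$$\begin{aligned}\mathbb E\min\{b_j,d(j,S_2)\}&\le e^{-s}\,\mathbb Eb_j+(1-e^{-s})C_j(y)\\&\le(1+2e^{-\alpha_*}+O(\epsilon))\,C_j(y)+O(\epsilon/W).\end{aligned}$$
Recall that $1+2e^{-\alpha_*}=\alpha_*$. Also, $\Pr[i\in S_1\cup S_2]\le(\alpha_*+O(\epsilon))y_i$. So in the corrected process, the nonnegative variable
$$Y=\sum_{i\in S_1\cup S_2}f_i+\sum_jw_j\min\{b_j,d(j,S_2)\}$$
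has $\mathbb EY\le(\alpha_*+O(\epsilon))\,\mathrm{LP}$.

By Markov's inequality, $Y\le(1+\epsilon)\mathbb EY$ with probability at least $\epsilon/(1+\epsilon)$. Except with probability $\epsilon/5$, $Y$ is the true cost of the attempt. Hence an attempt has cost $(\alpha_*+O(\epsilon))\,\mathrm{LP}$ with probability at least $\epsilon/2$.

Make $\lceil(2/\epsilon)\ln(2Z)\rceil$ attempts. Estimate the cost of each within a factor $1+\epsilon$ by one probe, and return the one with the least estimate. The bounds on the failure probability and on the number of probes follow from Theorems 6 and 14.

The remaining work is of two kinds. Each point performs $(\Lambda/\epsilon)^{O(1)}$ operations on its own data. The only global operations are the search in Lemma 1 and $(\Lambda/\epsilon)^{O(1)}$ sums and maxima. □

### 5.1 Implementing the probes

We use three known results.

- Rozhoň et al. [20] compute $(1+\epsilon)$-approximate distances from a set of sources in an undirected graph with polynomially bounded positive integer lengths. Their parallel algorithm has work $m(\log n/\epsilon)^{O(1)}$ and depth $(\log n/\epsilon)^{O(1)}$. Their algorithm for the CONGEST model takes $(\sqrt n+D)(\log n/\epsilon)^{O(1)}$ rounds, where $D$ is the unweighted diameter.
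- Becker et al. [2] compute $(1+\epsilon)$-approximate single source distances in such graphs from a stream of edges, with $(\log n/\epsilon)^{O(1)}$ passes and $n(\log n/\epsilon)^{O(1)}$ space.
- Har-Peled, Indyk and Motwani [11] find, with high probability, $(1+\epsilon)$-approximate nearest neighbors of $n$ points in a set of at most $n$ points of $\ell_1^p$ or $\ell_2^p$, in total time $n^{2-\Omega(\epsilon)}(p\log n/\epsilon)^{O(1)}$.

**Corollary 16** *Suppose the demands are positive integers bounded by a polynomial in $n$. For every $0<\epsilon<1$, a set of facilities of cost at most $(\alpha_*+\epsilon)\,\mathrm{LP}$ can be found with high probability within each of the following bounds.*

1. *For a connected undirected graph with $m$ edges and arbitrary nonnegative lengths and opening costs: time $m(\log n/\epsilon)^{O(1)}$.*
2. *For such a graph whose lengths are positive integers and whose opening costs are integers, all polynomially bounded:*
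   - *work $m(\log n/\epsilon)^{O(1)}$ and depth $(\log n/\epsilon)^{O(1)}$;*
   - *$(\sqrt n+D)(\log n/\epsilon)^{O(1)}$ CONGEST rounds;*
   - *$(\log n/\epsilon)^{O(1)}$ streaming passes with $n(\log n/\epsilon)^{O(1)}$ words of space.*
3. *For $n$ points in $\ell_1^p$ or $\ell_2^p$: time $n^{2-\Omega(\epsilon)}(p\log n/\epsilon)^{O(1)}$.*

**Proof :** Apply Theorem 15 with $\epsilon$ divided by a large constant. For part 1, a probe is Dijkstra's algorithm started from all of $T$. One more run assigns each city to its nearest open facility. For the other parts, use the results listed above.

In the CONGEST model, each sum or maximum takes $O(D)$ rounds on a breadth-first tree. The search in Lemma 1 can run over all integers up to the largest opening cost, with the same proof.

For streaming, multiply all lengths by $\lceil3/\epsilon\rceil$, join a new source to $T$ by edges of length 1, and compute distances with accuracy $\epsilon/3$. After scaling back, and answering 0 on $T$, this is a probe.

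Finally, a randomized routine that errs with small probability can be coupled with the same routine conditioned on being correct, which is a valid probe. A union bound covers all calls. □

Part 1 includes the input format of [13]. On the complete bipartite graph it takes time $n_cn_f(\log n/\epsilon)^{O(1)}$ and needs no distances between facilities.

### 5.2 Tightness

The hardness result [9, 23] applies to graph metrics. So the constant $\alpha_*$ in part 1 cannot be lowered unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

The $\sqrt n$ in the distributed bound is also necessary, up to logarithmic factors. Deciding whether two vertices $s,t$ are connected in a given subgraph requires $\tilde\Omega(\sqrt n)$ rounds, even with randomization and on networks of logarithmic diameter [7]. Give the edges of the subgraph length 1 and all other edges length $4n$. Place one city at $s$, a free facility at $t$, and a facility of cost $2n$ at $s$. A solution within a factor less than 2 of the optimum opens $s$ exactly when $s$ and $t$ are disconnected in the subgraph.

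## 6 Discussion

For fixed $\epsilon$, facility location at its approximation threshold is no harder than computing approximate distances to a set, up to logarithmic factors. We have not tried to minimize these factors. It would be interesting to know how few probes suffice.

Randomness is used both to round and to weigh balls. We do not know a deterministic algorithm for sparse graphs with the same guarantee. Nor do we know whether the factor $\alpha_*$ itself, which [10] achieves in polynomial time, can be reached in nearly linear time.

Our rounding preserves the number of open facilities only approximately and in expectation. Enforcing an exact bound of $k$ with polylogarithmically many approximate probes would need a further idea. In a different direction, Inamdar, Pai and Pemmaraju [12] use approximate shortest paths to obtain constant factors for facility location with outliers. It is natural to ask whether calibration by simulation improves those factors too.
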